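\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\def\T{\mathbb{T}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\dive{{\rm div}}
\def\Pk{\mathcal{P}(\T^d)}
\def\dk{{\bf d}_1}
\def\ep{\varepsilon}
\def\LL{\mathcal{L}}
\def\Ac{\mathcal{A}}
\def\tb{\bar\theta}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{Potential mean field games with partial noise\\ and no stable solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider potential mean field games on the torus, with a quadratic Hamiltonian and a constant diffusion matrix which is neither zero nor invertible. Given such a matrix, a horizon $T$ and $\ep\in(0,T)$, we build smooth, time independent potentials for which, from every initial measure and every initial time in $[0,T-\ep]$, the classical solutions form an arc of global minimizers. None of them is stable or isolated. So the density of the initial conditions with a stable solution, proved by Briani and Cardaliaguet for the Laplacian, extends to none of these diffusions.
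\end{abstract}

\section{Introduction}

Mean field games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria of differential games with a continuum of small players. Without monotonicity a game may have many equilibria. One would then like to know that at least one of them is robust, for many initial distributions if not for all. For potential games with a nondegenerate noise this is a theorem of Briani and Cardaliaguet \cite{BC}. We show here that, when the noise acts in some directions only, it may fail for all initial distributions at once.

Let $A$ be a constant, symmetric, nonnegative $d\times d$ matrix and let $Lu={\rm tr}(AD^2u)$. On the torus $\T^d=\R^d/\Z^d$ we study the system
\be\label{MFG}
\left\{\begin{array}{l}
-\partial_tu-Lu+\frac12|Du|^2=f(x,m(t))\quad{\rm in}\ \T^d\times(t_0,T),\\[2pt]
\partial_tm-Lm-\dive(mDu)=0\quad{\rm in}\ \T^d\times(t_0,T),\\[2pt]
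m(t_0)=m_0,\qquad u(x,T)=g(x,m(T)).
\end{array}\right.
\ee
Here $u$ is the value function of a player and $m(t)$ is the distribution of the population. The game is potential: $f=\frac{\delta F}{\delta m}$ and $g=\frac{\delta G}{\delta m}$. Then \eqref{MFG} is the optimality system of
\be\label{J}
J(m,\alpha)=\int_{t_0}^T\Big(\int_{\T^d}\frac12|\alpha|^2\,dm(t)+F(m(t))\Big)dt+G(m(T))
\ee
under the constraint $\partial_tm-Lm+\dive(m\alpha)=0$, $m(t_0)=m_0$.

\bigskip

A solution is called stable in \cite{BC} if the system linearized around it has no nonzero solution. For $L=\Delta$, stable solutions are isolated, and a minimizer of $J$ becomes unique and stable once it is restricted to $[t_1,T]$ with $t_1>t_0$ \cite[Propositions 3.2 and 4.2, Theorem 4.3]{BC}. The initial conditions with a stable solution are therefore dense. Cardaliaguet and Souganidis \cite{CS}, working in $\R^d$, proved that those with a unique and stable minimizer form an open dense set, on which propagation of chaos holds with a rate. Sharp convergence rates on this set are given in \cite{CJMS}. Daudin and Delarue \cite{DD} obtained an open dense set of the same kind for a noiseless control problem coming from deep learning. Degenerate noises are covered by the global convergence rates of \cite{CDJM}, but we know of no result on the density of stable solutions when the noise is partial.

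The density results of \cite{BC,CS} rest on the backward uniqueness method of Lions and Malgrange \cite{LM}, which uses ellipticity. A failure of this method, or even an optimal trajectory which branches, would not rule out density, since a small change of $m_0$ might remove the degeneracy. Nor do examples of multiple equilibria, such as those of \cite{BF} and \cite[Section 3.2]{BC}. One needs a degeneracy which survives every perturbation of the initial measure.

Our main result (Theorem \ref{thm}) provides one. Assume that $0<{\rm rank}\,A<d$; the simplest case is $L=\partial^2_{x_1}$ on $\T^2$. For any $\ep\in(0,T)$ we build smooth, time independent $F$ and $G$ such that, for \emph{every} $t_0\in[0,T-\ep]$ and \emph{every} probability measure $m_0$, the classical solutions of \eqref{MFG} form an arc. They all minimize $J$, they agree up to time $T-\ep/2$, and none is stable. The Hamiltonian and the couplings satisfy the standing assumptions of \cite{BC}; only the Laplacian has been changed. We also deduce that no solution is a local attractor for the fictitious play of \cite{CH}. Moreover, if $A$ is replaced by $A+\nu I_d$, the global quadratic growth constant of $J$ is $O(\nu)$ at all these initial conditions.

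\bigskip

The construction has two steps. We first build a smooth approximate solution $\varphi(x,\theta)$ of an autonomous Hamilton--Jacobi equation. It vanishes for $\theta\le0$, and its error is smaller than any power of the energy $\int_0^\theta\!\int|D\varphi|^2$. We then observe that a population which has followed the feedback $-D\varphi$ for a time $\theta$ remembers this time, whatever its initial distribution: $\theta$ is the minimum point of $\sigma\mapsto\int\varphi(\cdot,\sigma)\,dm$. The potential $F$ reads $\theta$ from $m$ and absorbs the error. Reading $\theta$ costs negative powers of the energy, but the error is so small that $F$ remains smooth. The population may then start to follow $\varphi$ at any time in a small interval, at the same total cost.

The function $\varphi$ is an infinite relay of wave packets. Such relays go back to the counterexamples to unique continuation of Pli\'s \cite{Pl} and Miller \cite{Mi}; see also \cite{DP}, and \cite{Ho75} for smooth coefficients. A cascade using diffusion appears in the nonuniqueness results of \cite{CL} for rough drifts. Each of our packets is a sheared wave in the sense of Kelvin \cite{Ke}: a weak shear turns its frequency into the kernel of $A$.

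\bigskip

Section \ref{sec:prelim} contains the notation and standard estimates for small couplings. Section \ref{sec:flat} introduces the approximate solution. The main theorem is proved in section \ref{sec:main} and its two consequences in section \ref{sec:appl}. The wave packets are built in the Appendix.

\section{Assumptions and preliminary results}\label{sec:prelim}

\subsection{Notation and assumption}

The set $\Pk$ of Borel probability measures is endowed with the Monge--Kantorovich distance $\dk$, and $\la w,m\ra=\int w\,dm$. We call $F:\Pk\to\R$ \emph{smooth} if it is the restriction of a map on distributions which is $C^\infty$ on each Sobolev space $H^{-s}(\T^d)$, with derivatives bounded on bounded sets. We set $\frac{\delta F}{\delta m}(x,m)=F'(m)\delta_x$, and similarly for higher derivatives. These maps are $C^\infty$ in the space variables, and all their derivatives are $\dk$-Lipschitz in $m$. We do not normalize them: the normalization of \cite{BC} only adds a function of time to $u$, and to $v$ in \eqref{LS} below.

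In a \emph{classical solution} of \eqref{MFG}, the maps $u,\partial_tu,Du,D^2u$ are continuous and $m\in C^0([t_0,T],\Pk)$ solves its equation in the sense of distributions. The solution is \emph{regular} if moreover $u\in C^1([t_0,T],C^\infty(\T^d))$. A pair $(m,\alpha)$ is \emph{admissible} if $m\in C^0([t_0,T],\Pk)$, $\alpha\in L^2(m(t)dt)$ and the constraint holds in the sense of distributions.

\begin{Definition}[after \cite{BC}]
A regular solution $(u,m)$ of \eqref{MFG} is stable if the system
\be\label{LS}
\left\{\begin{array}{l}
-\partial_tv-Lv+Du\cdot Dv=\frac{\delta f}{\delta m}(x,m(t))(\mu(t)),\\[2pt]
\partial_t\mu-L\mu-\dive(\mu Du)-\dive(mDv)=0,\\[2pt]
\mu(t_0)=0,\qquad v(x,T)=\frac{\delta g}{\delta m}(x,m(T))(\mu(T))
\end{array}\right.
\ee
has no nonzero solution with $v\in C^1([t_0,T],C^\infty(\T^d))$ and $\mu\in C^0([t_0,T],H^{-s})$ for some $s$.
\end{Definition}

Distributions are needed because $m$ may be singular. The second equation determines $\mu$ from $v$, and $\mu(t)$ is a smooth function when $m_0$ is.

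\medskip
\noindent{\bf Assumption.} In the whole paper, $0<{\rm rank}\,A<d$.
\medskip

We fix a unit vector $\xi\in\ker A$ and an eigenvector $\zeta$ of $A$ with $A\zeta\cdot\zeta=1$, so that $\xi\cdot\zeta=0$. We also fix two smooth functions on $\R$ with bounded derivatives. The first, $\chi$, is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The second satisfies $\beta(y)\ge\max(y,1/2)$, and $\beta(y)=y$ for $y\geq1$.

\subsection{The MFG system with a small coupling}

It is convenient to add a gradient drift. For $\psi\in C^\infty(\T^d)$ let $\LL=L+D\psi\cdot D$ and consider
\be\label{MFGpsi}
-\partial_tu-\LL u+\tfrac12|Du|^2=f(x,m(t)),\qquad \partial_tm-\LL^*m-\dive(mDu)=0,\qquad m(t_0)=m_0.
\ee
The constraint becomes $\partial_tm-\LL^*m+\dive(m\alpha)=0$, and $J$ is still given by \eqref{J}. This is only a change of unknown. Indeed $(u,m)$ solves \eqref{MFGpsi} with $u(T)=g(\cdot,m(T))$ if and only if $(u-\psi,m)$ solves \eqref{MFG} for the potentials
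\be\label{gauge}
F(m)+\la L\psi+\tfrac12|D\psi|^2,m\ra\qquad{\rm and}\qquad G(m)-\la\psi,m\ra .
\ee
The linearized systems coincide. The costs of $(m,\alpha)$ in the first problem and of $(m,\alpha+D\psi)$ in the second differ by the constant $\la\psi,m_0\ra$. All proofs are written for \eqref{MFGpsi}. We denote by $\Ac(m,\alpha)=J(m,\alpha)-G(m(T))$ the running cost.

\begin{Lemma}\label{lem:small}
There are $\delta,C_0>0$, depending only on $d$, $\psi$ and $T$, with the following property. Let $F$ be smooth and such that, for all $m,m'\in\Pk$,
$$
\|f(\cdot,m)\|_{C^2}\le\delta,\qquad |F(m')-F(m)-\la f(\cdot,m),m'-m\ra|\le\delta\,\dk(m,m')^2 .
$$
Let $0\le t_0<t_1\le T$ and $m_0\in\Pk$.
\begin{itemize}
\item[(i)] System \eqref{MFGpsi} has a regular solution on $[t_0,t_1]$ with $u(t_1)=0$, $|D^2u|\le1$ and
$$
\|Du(t)\|_\infty\le C_0\sup_{t'\in[t,t_1]}\|Df(\cdot,m(t'))\|_\infty .
$$
\item[(ii)] Let $(u,m)$ be a regular solution of \eqref{MFGpsi} on $[t_0,T]$ with $|D^2u|\le1$. Let $(m',\alpha')$ be admissible and $\mathcal E=\int_{t_0}^T\la|\alpha'+Du|^2,m'\ra dt$. Then $\sup_t\dk(m(t),m'(t))^2\le C_0\mathcal E$ and
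$$
\Ac(m',\alpha')+\la u(T),m'(T)\ra\ge\Ac(m,-Du)+\la u(T),m(T)\ra+\mathcal E/4 .
$$
\item[(iii)] If $(u,m)$ is as in (ii) and $(u',m')$ is a classical solution of \eqref{MFGpsi} on $[t_0,T]$, then
$$
\sup_t\dk(m(t),m'(t))\le4C_0\|Du(T)-Du'(T)\|_\infty .
$$
\end{itemize}
\end{Lemma}

\begin{proof}
(i) With $A+\nu I_d$ in place of $A$, a solution is given by the usual Schauder argument \cite{LL}. Let $M_l(t)=\|D^lu(t)\|_\infty$. We differentiate the first equation and apply the maximum principle. This gives the stated bound on $M_1$, for any $\nu\ge0$, and
$$
M_2(t)\le C\int_t^{t_1}\big(M_2^2+M_2+M_1+\delta\big)dt'.
$$
Hence $M_2\le1$ if $\delta$ is small. For $l\ge3$ the corresponding inequality is linear in $M_l$. So all the $M_l$ are bounded independently of $\nu$, and the equation bounds the $\partial_tD^lu$. As $m$ is uniformly $\frac12$-H\"older in time for $\dk$, we can let $\nu\to0$ along a subsequence.

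(ii) Fix $t$ and let $w$ solve $\partial_tw+\LL w-Du\cdot Dw=0$ on $[t_0,t]$, with $w(t)$ smooth and $1$-Lipschitz. Then $|Dw|\le e^{T(\|D^2\psi\|_\infty+1)}$ and
$\la w(t),m'(t)-m(t)\ra=\int_{t_0}^t\la(\alpha'+Du)\cdot Dw,m'\ra$. The first inequality follows. Next, differentiating $\la u,m'\ra$ in time,
\be\label{ident}
\Ac(m',\alpha')+\la u(T),m'(T)\ra=\la u(t_0),m_0\ra+\frac{\mathcal E}2+\int_{t_0}^T\big(F(m')-\la f(\cdot,m),m'\ra\big)dt .
\ee
We subtract the same identity for $(m,-Du)$. The difference of the two integrals is at most $\delta TC_0\mathcal E$ in absolute value, and we choose $\delta TC_0\le1/8$.

(iii) We do the last computation with $\alpha'=-Du'$, do it again with the two solutions exchanged, and add. Both error terms are at most $\delta T\sup_t\dk(m,m')^2\le\mathcal E/8$. Therefore
$$
\la u(T)-u'(T),m'(T)-m(T)\ra\ge\mathcal E/4\ge\sup_t\dk(m(t),m'(t))^2/(4C_0),
$$
which gives the result.
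\end{proof}

\section{An approximate solution issued from zero}\label{sec:flat}

For $\varphi=\varphi(x,\theta)$ on $\T^d\times\R$ we call $\theta$ the \emph{age}. We denote derivatives in $\theta$ by primes and set
\be\label{defr}
r=R(\varphi):=-\varphi'-\LL\varphi+\tfrac12|D\varphi|^2,\qquad q(\theta)=\int_{-\infty}^\theta\int_{\T^d}|D\varphi|^2\,dx\,d\sigma .
\ee
A quantity is $O(q^\infty)$ if it is bounded by $C_Nq^N$ for every $N$.

\begin{Proposition}\label{prop:flat}
Let $\ep>0$. There exist $\psi\in C^\infty(\T^d)$, $c_0>0$ and $\varphi\in C^\infty_c(\T^d\times\R)$, vanishing for $\theta\le0$, such that:
\begin{itemize}
\item[(i)] $q(\theta)\ge e^{-1/\theta}$ for all small $\theta>0$;
\item[(ii)] $r$ and each of its derivatives in $(x,\theta)$ are $O(q(\theta)^\infty)$;
\item[(iii)] any solution $m\in C^0([0,\ep/4],\Pk)$ of $\partial_tm=\LL^*m$ satisfies $m(\ep/4)\ge c_0\,dx$.
\end{itemize}
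\end{Proposition}

\begin{proof}
We may assume that $\zeta_1>0$. Fix three disjoint closed balls $B_0,B_1,B_2$ in $\{1/2<x_1<1\}$. Theorem \ref{thm:app} in the Appendix gives $\psi$ near $B_0\cup B_1$, and $\varphi$ supported in these two balls, such that (i) and (ii) hold. It remains to choose $\psi$ elsewhere so as to get (iii).

Cover $\Sigma=\{x_1=0\}$ by finitely many open balls $U_l$ of $\Sigma$ of radius $1/4$. Let $S_{i,l}^\pm$, $1\le i\le d$, be open intervals with pairwise disjoint closures in $(0,1/2)$, and set
$$
\Omega_i^\pm=\bigcup_l\big(U_l+S^\pm_{i,l}\,\zeta/\zeta_1\big).
$$
Every line $x+\R\zeta$ crosses $\Sigma$, so it meets every $\Omega_i^\pm$. By compactness there is $\varrho>0$ such that each of these lines contains, for each $(i,\pm)$, the center of a ball of radius $\varrho$ included in $\Omega_i^\pm$. The pieces of the $\Omega^\pm_i$ have disjoint closures which lift to $\R^d$. So we can require $D\psi=\pm Me_i$ on $\Omega_i^\pm$, where $M=d/\tau$ and $\tau=\ep/8$. In $B_2$ we take $\psi=\sum_{i=1}^de^{\nu_i\cdot x}$, where $(\nu_i)$ is a basis of $\R^d$ with $\zeta\cdot\nu_i=i$. We extend $\psi$ smoothly to $\T^d$.

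We claim that the diffusion $dX=D\psi(X)dt+\sqrt{2A}\,dB$ lies at time $\tau$ in any given ball with a probability bounded below in terms of the radius only, whatever its starting point. Given $x,x'\in\T^d$, write $x'=x+\int_0^\tau\gamma$, where $\gamma$ has values in $\{\pm Me_i\}$ and is constant on intervals of length at most $\varrho/(2M)$. Consider $Y_t=x+\int_0^tD\psi(Y)+w(t)\zeta$, where $w$ is continuous and $w(0)=0$. At the beginning of each interval we move $w$ very fast, to bring $Y$ close to the center of a ball of radius $\varrho$ on which $D\psi=\gamma$. We then keep $w$ constant. Just before time $\tau$ we bring $w$ back to $0$. Then $D\psi(Y)=\gamma$ outside a set of times of arbitrarily small measure, so $Y_\tau$ is arbitrarily close to $x'$. The claim follows from the continuity of $X$ with respect to $(x,B)$, the full support of the Wiener measure and compactness. It also holds for the drift $-D\psi$.

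In $B_2$ the vectors $(\zeta\cdot D)^lD\psi=\sum_ii^le^{\nu_i\cdot x}\nu_i$, $1\le l\le d$, span $\R^d$. So $\LL^*-\partial_t$ is a sum of squares of vector fields, plus a vector field and a zero order term, and the brackets of these fields span $\R^{d+1}$. By H\"ormander's theorem \cite{Ho67}, $m$ is smooth in the interior of $B_2$ for $0<t<2\tau$. By the closed graph theorem, its local $C^1$ bounds there do not depend on $m(0)$. By the claim, $m(\tau)$ gives a mass bounded below to a fixed smaller ball. Hence $m(\tau)\ge c\,dx$ on some ball of radius $c$, with $c>0$ independent of $m(0)$.

Finally $\partial_tm=Lm-D\psi\cdot Dm-(\Delta\psi)m$. Comparison, the Feynman--Kac formula and the claim for $-D\psi$ give $m(2\tau)\ge c_0\,dx$.
\end{proof}

\section{A potential game without stable solution}\label{sec:main}

\subsection{The main result}

\begin{Theorem}\label{thm}
Assume that $0<{\rm rank}\,A<d$ and let $0<\ep<T$. There exist smooth maps $F,G:\Pk\to\R$ and a compact interval $\Lambda_0$ of positive length such that the following holds for every $t_0\in[0,T-\ep]$ and every $m_0\in\Pk$.
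\begin{itemize}
\item[(i)] The classical solutions of \eqref{MFG} form a family $(u^a,m^a)_{a\in\Lambda_0}$ of regular solutions, which is $C^1$ in $a$ with values in $C^0([t_0,T],C^2\times H^{-s})$ for $s$ large.
\item[(ii)] These solutions coincide on $[t_0,T-\ep/2]$, and the measures $m^a(T)$ are pairwise distinct.
\item[(iii)] The minimizers of $J$ are exactly the pairs $(m^a,-Du^a)$, $a\in\Lambda_0$.
\item[(iv)] None of these solutions is stable.
\end{itemize}
\end{Theorem}

Thus no point of $[0,T-\ep]\times\Pk$ has a stable solution, an isolated solution or a unique minimizer.

The rest of the section is devoted to the proof. We fix $\psi$ and $\varphi$ as in Proposition \ref{prop:flat} and build potentials for \eqref{MFGpsi}; those of the theorem are then given by \eqref{gauge}. The construction depends on a maximal age $\tb\in(0,\ep/8)$, which is always assumed to be small enough. The constants $c,C$, and those implicit in $O(\cdot)$, do not depend on $\tb$, $t_0$ or $m_0$. Note that $q$ is smooth and nondecreasing, with bounded derivatives, and that it vanishes to infinite order at $0$. We set
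$$
\ell=q(\tb)^2,\qquad a_1=\tb-5\ell,\qquad \Lambda=[a_1-2\ell,a_1+2\ell],\qquad\Lambda_0=[a_1-\ell,a_1+\ell].
$$
Then $\Lambda\subset(0,\tb)$ and $q\ge q(\tb)/2$ on $\Lambda$.

\subsection{The potentials}

For a distribution $m$ let $P_m(\theta)=\la\varphi(\theta),m\ra$. For $\theta\in(0,\tb)$ we define
$$
N(\theta,m)=\int_0^{\tb}\chi\Big(\frac{P_m(\theta)-P_m(\sigma)}{q(\theta)^6}\Big)d\sigma
$$
and
$$
W(\theta,m)=\chi\Big(\frac{\tb-\theta}{\ell}-1\Big)\,\chi\Big(\frac{P_m''(\theta)}{q(\theta)^2}-1\Big)\,\chi\Big(-\frac{P_m(\theta)}{q(\theta)^2}-1\Big)\,\chi\Big(1-\frac{N(\theta,m)}{q(\theta)^7}\Big).
$$
The weight $W$ selects the ages at which $P_m$ is convex, negative and almost minimal. The running potential is
\be\label{defF}
F(m)=\sum_{\theta\in(0,\tb),\ P_m'(\theta)=0}W(\theta,m)\,\la r(\theta),m\ra .
\ee
We say that $\theta\in(0,\tb)$ is \emph{active} for $m$ if $P'_m(\theta)=0$ and $W(\theta,m)>0$. Let $\Theta(m)$ be the supremum of the active ages, with $\Theta(m)=0$ if there is none.

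\begin{Lemma}\label{lem:F}
The map $F$ is smooth, and it satisfies the assumptions of Lemma \ref{lem:small} for $\tb$ small. For $m\in\Pk$ we have $|F(m)|+\|f(\cdot,m)\|_{C^1}=O(q(\Theta(m))^\infty)$. If $m$ has exactly one active age $\theta$, and if $W(\theta,m)=1$, then
\be\label{formf}
F(m)=\la r(\theta),m\ra,\qquad f(\cdot,m)=r(\theta)-\frac{\la r'(\theta),m\ra}{P_m''(\theta)}\,\varphi'(\theta).
\ee
\end{Lemma}

\begin{proof}
Let $m$ range in a bounded subset of $H^{-s}$, so that $P_m$ is bounded in every $C^l$. Only the zeros of $P_m'$ with $P_m''(\theta)\ge q(\theta)^2$ matter in \eqref{defF}. There is no other zero of $P'_m$ within distance $cq(\theta)^2$ of such a point. Summing over these zeros, we get
\be\label{sumq}
\sum q(\theta)^2\le C .
\ee
By the implicit function theorem each of them is locally a smooth function of $m$, and its derivatives are bounded by negative powers of $q(\theta)$. So are the derivatives of $W$, since $\ell\ge q(\theta)^2$. By Proposition \ref{prop:flat}(ii), every derivative in $m$ of the corresponding term of \eqref{defF} is $O(q(\theta)^\infty)$.

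Let $F_\lambda$ be obtained by multiplying $W$ by $\chi(q(\theta)/\lambda-1)$. The above bounds still hold, uniformly in $\lambda>0$. The ages in $F_\lambda$ stay in a compact subset of $(0,\tb)$. So, near any $m$, the map $F_\lambda$ is a finite sum of smooth terms. By \eqref{sumq}, $F_\lambda\to F$ as $\lambda\to0$, and the derivatives of $F_\lambda$ converge uniformly on bounded sets. Hence $F$ is smooth, it can be differentiated term by term, and all its derivatives are $O(q(\tb)^\infty)$.

Finally $0\le W\le1$, so the first derivatives of $W$ vanish wherever $W\in\{0,1\}$. Therefore only active ages contribute to $F$ and $f$, which gives the bound. Formula \eqref{formf} follows since the derivative of the zero $\theta$ with respect to $m$ is $-\varphi'(\theta)/P_m''(\theta)$.
\end{proof}

To define $G$ we make $P_m$ convex on $\Lambda$:
$$
\tilde P_m(a)=P_m(a_1)+P_m'(a_1)(a-a_1)+\int_{a_1}^a(a-\sigma)\,\ell\,\beta\big(P_m''(\sigma)/\ell\big)d\sigma .
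$$
Then $\tilde P_m''\ge\ell/2$ and $\tilde P_m\ge P_m$. Let $\pi\ge0$ be smooth and convex in the interior of $\Lambda$, with zero set $\Lambda_0$, and tending to $+\infty$ at the endpoints. We set
$$
G(m)=\min_{a}\big(\tilde P_m(a)+\pi(a)\big).
$$
The minimum point $a(m)$ is unique and nondegenerate. It stays away from $\partial\Lambda$ when $m$ is bounded. So $a(\cdot)$ and $G$ are smooth and, with $a=a(m)$,
$$
g(\cdot,m)=\varphi(a)+\int_{a_1}^a(a-\sigma)\big(\beta'(P''_m(\sigma)/\ell)-1\big)\varphi''(\sigma)\,d\sigma .
$$
In particular, for all $m\in\Pk$,
\be\label{G1}
G(m)\ge P_m(a(m))+\pi(a(m)),\qquad\|g(\cdot,m)-\varphi(a(m))\|_{C^1}\le C\ell^2,
\ee
and
\be\label{G2}
\mbox{if $P''_m\ge\ell$ on $\Lambda$, then $\tilde P_m=P_m$ on $\Lambda$ and $g(\cdot,m)=\varphi(a(m))$.}
\ee

\subsection{The initial layer}

As $m_0$ is arbitrary, it may have active ages. We show that they disappear after a short time. The reason is that an age can only be kept active by using some control.

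\begin{Lemma}\label{lem:erase}
Let $\theta$ be active for $m(t)$, where $(m,\alpha)$ satisfies the constraint on $[t-\theta,t]$. Then $q(\theta)\le\sup_{\T^d\times[t-\theta,t]}|\alpha|$.
\end{Lemma}

\begin{proof}
We use the test function $\varphi(x,\theta-t+t')$, which vanishes at $t'=t-\theta$. By \eqref{defr},
$$
-q(\theta)^2\ge P_{m(t)}(\theta)=\int_{t-\theta}^t\big\la\tfrac12|D\varphi|^2+\alpha\cdot D\varphi-r,m\big\ra dt'\ge-\tfrac12\sup|\alpha|^2-\tfrac12q(\theta)^2 ,
$$
since $\theta\le\tb$ is small and $r=O(q^\infty)$.
\end{proof}

From now on we fix $t_0\le T-\ep$ and $m_0\in\Pk$, and set $t_1=T-2\tb$. Let $(u,m)$ be the solution on $[t_0,t_1]$ given by Lemma \ref{lem:small}(i).

\begin{Lemma}\label{lem:layer}
We have $u=0$ on $[t_0+\ep/4,t_1]$ and $m(t)\ge c_0\,dx$ on $[t_0+\ep/2,t_1]$.
\end{Lemma}

\begin{proof}
Let $\Theta^*(t)=\sup_{t'\in[t,t_1]}\Theta(m(t'))$. By Lemmas \ref{lem:small}(i) and \ref{lem:F}, $|Du|\le q(\Theta^*(t))^2$ on $[t,t_1]$. Suppose that $\theta$ is active at a time $t'\ge t+\Theta^*(t)$. Then $[t'-\theta,t']\subset[t,t_1]$, and Lemma \ref{lem:erase} gives $q(\theta)\le q(\Theta^*(t))^2$.

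So the sequence $t^0=t_0$, $t^{i+1}=t^i+\Theta^*(t^i)$ satisfies $q(\Theta^*(t^i))\le q(\tb)^{2^i}$ as long as $t^i\le t_1$. By Proposition \ref{prop:flat}(i),
$$
\Theta^*(t^i)\le2^{-i}/\log(1/q(\tb)).
$$
For $\tb$ small, all the $t^i$ are thus less than $t_0+\ep/4$, and $\Theta^*(t_0+\ep/4)=0$. After this time $f(\cdot,m(t))=0$, so $u=0$. The lower bound comes from Proposition \ref{prop:flat}(iii).
\end{proof}

\subsection{The arc of solutions}

\begin{Lemma}\label{lem:arc}
For each $a\in\Lambda$, the pair $(u,m)$ extends to a regular solution $(u^a,m^a)$ of \eqref{MFGpsi} on $[t_0,T]$, of class $C^1$ in $a$, such that $|D^2u^a|\le1$ and
\be\label{term}
u^a(T)=\varphi(a),\qquad P'_{m^a(T)}(a)=0,\qquad P''_{m^a(T)}(a)\ge c\,q(\tb).
\ee
Moreover $\Psi:=\Ac(m^a,-Du^a)+P_{m^a(T)}(a)$ does not depend on $a$.
\end{Lemma}

\begin{proof}
We look for $u(t)=\varphi(\theta(t))$ on $[t_1,T]$, with an age $\theta(t)$ whose speed is close to one.

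\medskip
\noindent{\it Step 1: the equation for the age.} Set $\Gamma(\theta,m)=0$ for $\theta\le0$, and
$$
\Gamma(\theta,m)=\frac{\la r'(\theta),m\ra}{q(\theta)^2\,\beta\big(P''_m(\theta)/q(\theta)^2\big)}\qquad{\rm for}\ \theta>0 .
$$
This map does not depend on $\tb$. It is smooth on $\R\times H^{-s}$, since it is $O(q(\theta)^\infty)$ with all its derivatives when $m$ is bounded. For $\theta_0\in[-2\tb,0]$ we solve on $[t_1,T]$
\be\label{age}
\dot\theta=1+\Gamma(\theta,m),\quad\theta(t_1)=\theta_0,\qquad\partial_tm-\LL^*m-\dive\big(mD\varphi(\theta(t))\big)=0,
\ee
starting from the measure $m(t_1)$ already constructed.

For a given continuous $\theta(\cdot)$, the measure $m(t)$ is the law of a diffusion with smooth drift and additive noise. Differentiating this diffusion pathwise, we see that $\theta(\cdot)\mapsto m(\cdot)$ is $C^1$ from $C^0([t_1,T])$ to $C^0([t_1,T],H^{-s})$ for $s$ large, with a bounded derivative. So the integral form of the first equation is a contraction of ratio $O(\tb)$. Its solution is $C^1$ in $\theta_0$, with $\partial\theta(T)/\partial\theta_0=1+O(\tb)$.

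As $|\theta|\le C\tb$, we have $|\Gamma|\le1/2$. Then $\theta(T)=0$ if $\theta_0=-2\tb$, and $\theta(T)\ge\tb$ if $\theta_0=0$. So each $a\in\Lambda$ is equal to $\theta(T)$ for a unique $\theta_0$, which is $C^1$ in $a$. We fix this solution and set $u=\varphi(\theta(t))$, so that $|D^2u|\le1$. Note that $\theta(t)\le\tb-3\ell$.

We extend $\theta$ with speed one to $[T-4\tb,t_1]$. By Lemma \ref{lem:layer}, \eqref{age} holds on $[T-4\tb,T]$. By comparison, $m\ge\frac{c_0}2dx$ on this short interval.

\medskip
\noindent{\it Step 2: the age is a nondegenerate critical point of $P_{m(t)}$.} Using \eqref{age}, \eqref{defr} and the first two derivatives of \eqref{defr} in $\theta$, we find, all functions being evaluated at $\theta(t)$,
$$
\frac d{dt}\la\varphi,m\ra=\la-\tfrac12|D\varphi|^2-r+\Gamma\varphi',m\ra,\qquad
\frac d{dt}\la\varphi',m\ra=\la-r'+\Gamma\varphi'',m\ra,
$$
$$
\frac d{dt}\la\varphi'',m\ra=\la|D\varphi'|^2-r''+\Gamma\varphi''',m\ra .
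$$
The three moments vanish while $\theta\le0$. By the Poincar\'e inequality in $\theta$, we have $q(\theta)\le\int_0^\theta\!\int|D\varphi'|^2$. Write $\theta=\theta(t)$ and $P=P_{m(t)}$. If $\theta>0$, the first and third identities give
\be\label{PP}
P(\theta)\le-c\,q(\theta),\qquad P''(\theta)\ge c\,q(\theta).
\ee
In particular $P''(\theta)\ge q(\theta)^2$, so that $\Gamma=\la r',m\ra/P''(\theta)$. The second identity then gives $P'(\theta)=0$ for all $t$. This proves \eqref{term}.

\medskip
\noindent{\it Step 3: no other age is active.} Fix $t$ with $\theta=\theta(t)>0$. Let $\sigma\in[0,\tb]$ with $e:=\sigma-\theta\ne0$, and put $\theta_+=\max(\theta,\sigma)$ and $q_+=q(\theta_+)$. For $t'\in[t-2\tb,t]$, the computation of Step 2 gives
$$
\frac d{dt'}\big\la\varphi(\theta(t')+e)-\varphi(\theta(t')),m\big\ra=\frac12\big\la|D\varphi(\theta(t')+e)-D\varphi(\theta(t'))|^2,m\big\ra+O(q_+^\infty).
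$$
Both ages are nonpositive at $t'=t-2\tb$. Let $\|\cdot\|$ be the norm of $L^2(\T^d\times(-\infty,\theta_+))$. Integrating, we obtain
$$
P(\sigma)-P(\theta)\ge c\,\|D\varphi-D\varphi(\cdot-|e|)\|^2-O(q_+^\infty).
$$
On $(-\infty,\theta_+)$, the map $D\varphi$ is a telescopic sum of $\lceil\theta_+/|e|\rceil\le1/|e|$ delayed copies of $D\varphi-D\varphi(\cdot-|e|)$. Since $\|D\varphi\|^2=q_+$, this yields
\be\label{margin}
P(\sigma)-P(\theta)\ge c\,e^2q_+-O(q_+^\infty).
\ee

If $|e|\ge q_+^2$, then $P(\sigma)-P(\theta)\ge2q_+^6$ by \eqref{margin}. If $|e|<q_+^2$, then $q(\theta)\ge q_+/2$, and \eqref{PP} shows that $P''>0$ between $\theta$ and $\sigma$. In this case $P(\sigma)>P(\theta)$ and $P'(\sigma)\neq0$.

So $\theta$ minimizes $P$ on $[0,\tb]$ and $N(\theta,m(t))=0$. With \eqref{PP}, this gives $W(\theta,m(t))=1$. Let $\sigma\in(0,\tb)$ be another zero of $P'$. It falls in the first case, so $P(\sigma)-P(\sigma')\ge q(\sigma)^6$ whenever $|\sigma'-\theta|\le q(\sigma)^7$. Hence $N(\sigma,m(t))\ge q(\sigma)^7$ and $\sigma$ is not active.

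\medskip
\noindent{\it Step 4: conclusion.} Let $t\in[t_1,T]$. If $\theta(t)>0$, then \eqref{formf} gives
$$
f(\cdot,m(t))=r-\Gamma\varphi'=-\partial_tu-\LL u+\tfrac12|Du|^2 .
$$
If $\theta(t)\le0$, then $u=0$ on $[t-\tb,t]$. No age is active by Lemma \ref{lem:erase}, and both sides vanish. So $(u^a,m^a):=(u,m)$ solves \eqref{MFGpsi}.

In both cases $F(m(t))=\la f(\cdot,m(t)),m(t)\ra$, because $\la\varphi',m\ra=0$. By \eqref{ident},
$$
\Psi=\la u(t_0),m_0\ra+\int_{t_0}^{t_1}\big(F(m)-\la f(\cdot,m),m\ra\big)dt,
$$
which does not depend on $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Since $\ell=q(\tb)^2$, we deduce from \eqref{term} that, for $a\in\Lambda$ and $m'\in\Pk$,
\be\label{convex}
\dk(m',m^a(T))\le\ell\quad\Longrightarrow\quad P''_{m'}\ge cq(\tb)-C\ell\ge\ell\quad{\rm on}\ \Lambda .
\ee
Let $a\in\Lambda_0$. By \eqref{G2}, \eqref{term} and $\pi'(a)=0$, we have $a(m^a(T))=a$ and $g(\cdot,m^a(T))=u^a(T)$. So $(u^a,m^a)$ solves the MFG system, its cost is $\Psi$, and the $m^a(T)$ are distinct. The solutions agree up to $t_1\ge T-\ep/2$, which gives (ii).

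Let now $(u',m')$ be any classical solution, and $a=a(m'(T))$. By Lemma \ref{lem:small}(iii) and \eqref{G1}, $\dk(m'(T),m^a(T))\le C\ell^2\le\ell$. Then \eqref{convex} and \eqref{G2} show that $u'(T)=\varphi(a)=u^a(T)$. A second use of Lemma \ref{lem:small}(iii) gives $m'=m^a$, and $u'=u^a$ by the maximum principle. The first order condition for $a(m'(T))$ reads $P'_{m^a(T)}(a)+\pi'(a)=0$. So $\pi'(a)=0$ and $a\in\Lambda_0$. This proves (i).

Let $(m',\alpha')$ be admissible and $a=a(m'(T))$. By \eqref{G1} and Lemma \ref{lem:small}(ii),
$$
J(m',\alpha')\ge\Ac(m',\alpha')+\la u^a(T),m'(T)\ra+\pi(a)\ge\Psi+\pi(a)+\frac14\int_{t_0}^T\la|\alpha'+Du^a|^2,m'\ra dt .
$$
So the minimum of $J$ is $\Psi$. Equality forces $a\in\Lambda_0$ and $\alpha'=-Du^a$, hence $m'=m^a$. This proves (iii).

Finally, differentiating the system with respect to $a\in\Lambda_0$, we see that $(v,\mu)=\partial_a(u^a,m^a)$ solves the linearized system. Differentiating $P'_{m^a(T)}(a)=0$ gives
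$$
\la\varphi'(a),\mu(T)\ra=-P''_{m^a(T)}(a)<0 .
$$
So $\mu\ne0$, which proves (iv).
\end{proof}

\section{Application to learning and to small viscosities}\label{sec:appl}

In this section $F$ and $G$ are those built for Theorem \ref{thm}, and constants may depend on them. In the fictitious play of \cite{CH}, the players start from a guess $\mu^0$ for the flow of measures, play a best response, and replace the guess by the average of the flows observed so far. As in \cite[Section 5]{BC}, a solution $(u,m)$ is a local attractor if the procedure converges to it whenever $\sup_t\dk(\mu^0(t),m(t))$ is small enough.

\begin{Corollary}
For $t_0\in[0,T-\ep]$ and $m_0\in\Pk$, no classical solution of \eqref{MFG} is a local attractor.
\end{Corollary}

\begin{proof}
The procedure started from $\mu^0=m^{a'}$ stays at $(u^{a'},m^{a'})$, and $m^{a'}\to m^a$ as $a'\to a$.
\end{proof}

The next statement concerns uniformly parabolic systems. It shows that the global quadratic growth of $J$ cannot be bounded below independently of the ellipticity, even if one is free to choose $m_0$.

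\begin{Corollary}
Let $J_\nu$ be the functional \eqref{J} when $A$ is replaced by $A+\nu I_d$. There are $C,\nu_0>0$ such that the following holds for $\nu\in(0,\nu_0]$, $t_0\in[0,T-\ep]$ and $m_0\in\Pk$. If an admissible pair $(m,\alpha)$ satisfies
$$
J_\nu(m',\alpha')\ge J_\nu(m,\alpha)+\gamma\,\dk(m'(T),m(T))^2
$$
for all admissible $(m',\alpha')$, then $\gamma\le C\nu$.
\end{Corollary}

\begin{proof}
The change of unknown \eqref{gauge} and the identity \eqref{ident} for $(u^a,m^a)$ now hold up to $O(\nu)$. Let $m^{a,\nu}$ be the flow driven by the feedback $-Du^a$ with the new diffusion. By synchronous coupling, $\sup_t\dk(m^{a,\nu},m^a)^2\le C\nu$. For any admissible pair, the duality argument of Lemma \ref{lem:small}(ii) gives $\sup_t\dk(m',m^{a,\nu})^2\le C_0\mathcal E$. Hence $\sup_t\dk(m',m^a)^2\le2C_0\mathcal E+C\nu$. Taking $a=a(m'(T))$, we obtain as before $J_\nu\ge\Psi-C\nu$.

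For $a\in\Lambda_0$, the same identity and a Taylor expansion of $G$ at $m^a(T)$ give $J_\nu(m^{a,\nu},-Du^a)\le\Psi+C\nu$. Therefore $\gamma\,\dk(m^{a,\nu}(T),m(T))^2\le C\nu$. The map $a(\cdot)$ is Lipschitz continuous and $a(m^a(T))=a$. So, for $\nu$ small, the measures $m^{a,\nu}(T)$ given by the two endpoints of $\Lambda_0$ are at distance at least $1/C$. The result follows.
\end{proof}

\section{Appendix}

\begin{Theorem}\label{thm:app}
Let $B_0,B_1$ be two disjoint closed balls of $\T^d$ of radius less than $1/2$. There exist a smooth $\psi$ near $B_0\cup B_1$ and $\varphi\in C_c^\infty(\T^d\times\R)$, supported in $(B_0\cup B_1)\times[0,\infty)$, which satisfy (i) and (ii) of Proposition \ref{prop:flat}.
\end{Theorem}

We first fix the scales. Let $h_0>0$ be small and let $(n_j)_{j\ge0}$ be integers with $n_0=10$ and $n_{j+1}\in\{n_j,n_j+1\}$, to be chosen at the end. Set
$$
h_{j+1}=h_j^{n_j},\qquad k_j=1/h_{j+1},\qquad\rho_j=h_{j+2},\qquad\tau_j=8\sum_{i\ge j}h_i^3 .
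$$
On $I_j=[\tau_{j+1},\tau_j]$ the variable $s_j(\theta)=(\theta-\tau_{j+1})/h_j^3$ runs from $0$ to $8$. For $y\in\R$ and $i=0,1$ let
$$
\eta_j(y)=h_j^{-2}\chi(5-s_j(y)),\qquad E_i(y)=\sum_{j\ge1,\ j\equiv i\ ({\rm mod}\ 2)}\frac{\eta_j(y)-h_j^{-2}}{k_j}.
$$
In coordinates centered at the center of $B_i$, we take
\be\label{psi}
\psi(x)=\xi\cdot x-E_i(\xi\cdot x)\,\zeta\cdot x .
\ee

Packet $j$ has frequency about $k_j$ and lives in the ball $B_i$ with $i\equiv j$ (mod 2). It is switched on, with a negligible amplitude, for $s_j\in[1,2]$. It then grows to the amplitude $\rho_j$, because the equation is backward parabolic. For $s_j\in[4,5]$ the shear turns its frequency into $\ker A$, and the growth stops. The packet is switched off for $s_{j-1}\in[7,8]$, when the much larger packet $j-1$ has taken over.

\begin{Lemma}\label{lem:packet}
There are numbers $h_*(n)>0$, independent of the choice of $h_0$ and $(n_j)$, with the following property. Let $j\ge1$, $i\equiv j$ {\rm (mod 2)} and $h_{j-1}\le h_*(n_j)$. Then $e^{-1/h_j}\le h_{j+4}$, and there is a smooth real function $\varphi_j$, supported in $B_i\times[\tau_{j+1}+h_j^3,\tau_{j-1}]$, such that:
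\begin{itemize}
\item[(a)] the derivatives of order $l\le n_j$ of $\varphi_j$ and of $R(\varphi_j)$ are bounded by $\rho_jk_j^{l+3}$;
\item[(b)] where $s_{j-1}(\theta)\le7$, the derivatives of order at most $n_j$ of $R(\varphi_j)$ are bounded by $h_{j+4}$;
\item[(c)] $\int_{\{6\le s_j\le7\}}\int_{\T^d}|D\varphi_j|^2\,dx\,d\theta\ge\rho_j^2$.
\end{itemize}
\end{Lemma}

\begin{proof}
We write $h,k,\rho,\eta,E,n$ for $h_j,k_j,\rho_j,\eta_j,E_i,n_j$. Note that $k\ge h^{-10}$ and $\rho k^2\le1$.

\medskip
\noindent{\it Step 1: the moving frame.} We take $x-\theta\xi$ as new space variable, still denoted by $x$, and set $y=\theta+\xi\cdot x$. By \eqref{psi},
$$
R(\varphi)=-\partial_\theta\varphi-L\varphi+E'(y)(\zeta\cdot x)\,\xi\cdot D\varphi+E(y)\,\zeta\cdot D\varphi+\tfrac12|D\varphi|^2 .
$$
Let $x_\perp$ be the projection of $x$ on $\xi^\perp$. We work for $\theta\in[\theta^-,\theta^+]:=[\tau_{j+1}+h^3,\tau_{j-1}]$ and for $x$ in $K=\{|\xi\cdot x|\le h^4,\ |x_\perp|\le r_0\}$, where $r_0$ is half the radius of $B_i$. For $h_{j-1}$ small this region lies inside $B_i$. On it, the terms of $E$ of index different from $j$ are constant, so $E'=\eta'/k$. Moreover $|E|\le2h^{-2}/k$.

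We call \emph{weighted derivatives} the operators $h^4\partial_\theta$, $h^4\xi\cdot D$, $D_{x_\perp}$ and their products. Since $A\xi=0$, the operators $L$, $\zeta\cdot D$ and $A\zeta\cdot D$ only involve $D_{x_\perp}$. We have $\eta=O(h^{-2})$, $\eta'=O(h^{-5})$ and $E=O(h^{-2}/k)$, and the same bounds hold for their weighted derivatives. Also $\eta(y)=0$ for $\theta\ge\tau_j$.

\medskip
\noindent{\it Step 2: the ansatz.} With ${\rm i}=\sqrt{-1}$, let
$$
z=\exp\Big({\rm i}k\,\xi\cdot x+{\rm i}\eta(y)\,\zeta\cdot x-\int_y^\infty\eta^2\Big),\qquad|z|\le1 .
$$
We consider formal polynomials $V=\sum_{a+b\ge1}c_{ab}(x,\theta)z^a\bar z^b$, with smooth coefficients supported in $K$ and such that $c_{ba}=\overline{c_{ab}}$. Let $|V|_l$ be the sum of the sup norms of the weighted derivatives of order at most $l$ of the coefficients.

Set $w_{ab}={\rm i}(a-b)\eta'\,\zeta\cdot x+(a+b)\eta^2$. On the coefficient $c$ of $z^a\bar z^b$, the operators $\partial_\theta$, $D$ and $L$ act respectively by
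$$
\partial_\theta c+w_{ab}c,\qquad Dc+\big({\rm i}(a-b)(k\xi+\eta\zeta)+w_{ab}\xi\big)c,\qquad Lc+2{\rm i}(a-b)\eta A\zeta\cdot Dc-(a-b)^2\eta^2c .
$$
The two terms in ${\rm i}(a-b)\eta'\zeta\cdot x$ cancel in $R$, because $E'=\eta'/k$. So $R(\rho V)=\rho(\mathcal DV+\mathcal N(V))$, where $\mathcal N(V)=\mathcal BV+\frac\rho2DV\cdot DV$, and $\mathcal D$ and $\mathcal B$ act on the coefficients by
$$
\mathcal Dc=-\partial_\theta c+\lambda_{ab}\eta^2c,\qquad\lambda_{ab}=(a-b)^2-a-b,
$$
$$
\mathcal Bc=-Lc-2{\rm i}(a-b)\eta A\zeta\cdot Dc+\frac{\eta'}k(\zeta\cdot x)(\xi\cdot Dc+w_{ab}c)+E\big(\zeta\cdot Dc+{\rm i}(a-b)|\zeta|^2\eta c\big).
$$
Suppose that $V$ and $\tilde V$ have bounded degree and bounded norm $|\cdot|_{l+2}$. By Step 1 and the inequalities $k\ge h^{-10}$ and $\rho k^2\le1$, the weighted derivatives of order at most $l$ of the coefficients of $\mathcal N(V)-\mathcal N(\tilde V)$ are bounded, at age $\theta$, by
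\be\label{Nbound}
C\big(1+h^{-2}{\bf 1}_{I_j}(\theta)\big)|V-\tilde V|_{l+2}.
\ee
The factor in parentheses has integral at most $Ch_{j-1}$ over $[\theta^-,\theta^+]$.

\medskip
\noindent{\it Step 3: the iteration.} A right inverse of $\mathcal D$ is
$$
\mathcal Sc(x,\theta)=\int_\theta^{\theta^\pm}\exp\Big(-\lambda_{ab}\int_\theta^\sigma\eta^2(\sigma'+\xi\cdot x)\,d\sigma'\Big)c(x,\sigma)\,d\sigma,
$$
where we take $\theta^+$ if $\lambda_{ab}\ge0$ and $\theta^-$ otherwise. It preserves the support in $x$ and the reality condition. With this choice of endpoint the exponential is at most $1$. Its weighted derivatives in $x$ are bounded, because $h^4\eta^2$ and its weighted derivatives are. The derivatives in $\theta$ are estimated from $h^4\partial_\theta\mathcal Sc=\lambda_{ab}h^4\eta^2\mathcal Sc-h^4c$. So \eqref{Nbound} gives
\be\label{contr}
\big|\mathcal S\big(\mathcal N(V)-\mathcal N(\tilde V)\big)\big|_l\le Ch_{j-1}|V-\tilde V|_{l+2}.
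\ee

Let $\omega(x)=\omega_1(\xi\cdot x/h^4)\,\omega_2(x_\perp)$, where $\omega_1,\omega_2$ are fixed nonzero real bump functions such that $\omega$ is supported in $K$. Define
$$
V^{-1}=0,\qquad V^0=\tfrac12\omega(z+\bar z),\qquad V^{p+1}=V^0-\mathcal S\mathcal N(V^p).
$$
The degree of $V^p$ is at most $2^p$. By \eqref{contr} and induction on $p$, we have $|V^p-V^{p-1}|_l\le C_{p,l}h_{j-1}^p$ for all $l$, with constants independent of $j$ and of the scales. As $\lambda_{10}=\lambda_{01}=0$, we have $\mathcal DV^0=0$, and so
$$
R(\rho V^p)=\rho\big(\mathcal N(V^p)-\mathcal N(V^{p-1})\big).
$$

\medskip
\noindent{\it Step 4: the estimates.} We take $p=n^7$ and
$$
\varphi_j=\chi(s_j(\theta)-1)\,\chi(8-s_{j-1}(\theta))\,\rho\,V^p .
$$
From now on the constants depend only on $n$. The ordinary derivatives of order $l$ of the function associated with a polynomial $V$ are bounded by $Ck^l|z|\,|V|_l$. So those of $\varphi_j$ and $R(\varphi_j)$ are bounded by $C\rho k^{l+2}|z|$. This gives (a) for $h_{j-1}$ small.

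Where the cutoff is equal to $1$, the derivatives of order at most $n$ of $R(\varphi_j)$ are bounded by $Ck^{n+1}h_{j-1}^p$, thanks to \eqref{Nbound}. We have
$$
k^{n+1}\le h_{j-1}^{-2n^3},\qquad h_{j+4}\ge h_{j-1}^{(2n)^5},\qquad n^7\ge(2n)^5+2n^3+1 .
$$
So this bound is at most $Ch_{j-1}h_{j+4}\le h_{j+4}$. Where $s_j(\theta)\le2$, we have $s_j(y)\le3$ and hence $|z|\le e^{-1/h}$. Now $k$ and $1/h_{j+4}$ are powers of $1/h$ with exponents bounded in terms of $n$. Therefore $Ck^{n+2}e^{-1/h}\le h_{j+4}$ for $h$ small. This proves (b) and the inequality $e^{-1/h}\le h_{j+4}$.

For $6\le s_j\le7$ the cutoff is $1$ and $z=e^{{\rm i}k\xi\cdot x}$. So, on $K$,
$$
\xi\cdot D\varphi_j=-\rho k\big(\omega\sin(k\xi\cdot x)+O(h_{j-1})\big).
$$
Since $kh^4$ is large, $\int\omega^2\sin^2(k\xi\cdot x)dx\ge ch^4$, while $K$ has measure at most $Ch^4$. The integral in (c) is thus at least $c\rho^2k^2h^7\ge\rho^2$.
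\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:app}]
Take $n_0=n_1=10$ and $h_0\le h_*(10)$ small. For $j\ge1$, let $n_{j+1}=n_j+1$ if $h_j\le h_*(n_j+1)$, and $n_{j+1}=n_j$ otherwise. Then Lemma \ref{lem:packet} applies to every $j\ge1$, and $n_j\to\infty$ because $h_j\to0$.

The $j$-th term of $E_i$ has $C^l$ norm $O(h_j^{n_j-2-3l})$, so $\psi$ is smooth. By (a), the derivatives of order $l\le n_j$ of $\varphi_j$ are bounded by $h_{j+1}^{n_{j+1}-l-3}$. So $\varphi=\sum_{j\ge1}\varphi_j$ is smooth. The supports of the $\varphi_j$ are disjoint, hence $r=\sum_jR(\varphi_j)$.

Let $\theta\in I_j$ with $j$ large. By (c) for the index $j+1$, and since $\theta\le h_j$,
$$
q(\theta)\ge\rho_{j+1}^2=h_{j+3}^2\ge h_{j+4}\ge e^{-1/h_j}\ge e^{-1/\theta}.
$$
This is (i).

On $I_j$ only the packets $j$ and $j+1$ are present. Fix $l\le n_j-3$. By (b), the derivatives of order $l$ of $R(\varphi_j)$ are bounded by $h_{j+4}\le h_{j+3}^{n_j}\le q(\theta)^{n_j/2}$. The same bound holds for $R(\varphi_{j+1})$ where $s_j\le7$. Where $s_j\ge7$, property (c) gives $q(\theta)\ge h_{j+2}^2$. There, by (a), the derivatives of order $l$ of $R(\varphi_{j+1})$ are bounded by
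$$
h_{j+3}\,h_{j+2}^{-l-3}\le h_{j+2}^{n_j-l-3}\le q(\theta)^{(n_j-l-3)/2}.
$$
As $n_j\to\infty$, this proves (ii) near $\theta=0$. For $\theta$ positive and away from $0$, the function $q$ is bounded below and there is nothing to prove.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BF} Bardi M., Fischer M. {\it On non-uniqueness and uniqueness of solutions in finite-horizon mean field games.} arXiv:1707.00628.

\bibitem{BC} Briani A., Cardaliaguet P. {\it Stable solutions in potential mean field game systems.} Nonlinear Differ. Equ. Appl. 25 (2018). Statements are numbered as in arXiv:1612.01877.

\bibitem{CH} Cardaliaguet P., Hadikhanloo S. {\it Learning in mean field games: the fictitious play.} arXiv:1507.06280.

\bibitem{CJMS} Cardaliaguet P., Jackson J., Mimikos-Stamatopoulos N., Souganidis P.E. {\it Sharp convergence rates for mean field control in the region of strong regularity.} arXiv:2312.11373.

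\bibitem{CS} Cardaliaguet P., Souganidis P.E. {\it Regularity of the value function and quantitative propagation of chaos for mean field control problems.} arXiv:2204.01314.

\bibitem{CDJM} Cecchin A., Daudin S., Jackson J., Martini M. {\it Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise.} arXiv:2409.14053.

\bibitem{CL} Cheskidov A., Liu X. {\it Inverse energy cascade and non-uniqueness for the advection-diffusion equation.} arXiv:2610.01779.

\bibitem{DD} Daudin S., Delarue F. {\it Genericity of Polyak--Lojasiewicz inequalities for entropic mean-field neural ODEs.} arXiv:2507.08486.

\bibitem{DP} Del Santo D., Prizzi M. {\it Backward uniqueness for parabolic operators with non-Lipschitz coefficients.} arXiv:math/0402138.

\bibitem{Ho67} H\"ormander L. {\it Hypoelliptic second order differential equations.} Acta Math. 119 (1967), 147--171.

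\bibitem{Ho75} H\"ormander L. {\it Non-uniqueness for the Cauchy problem.} In: Fourier integral operators and partial differential equations, Lecture Notes in Math. 459, Springer, 1975.

\bibitem{HMC} Huang M., Malham\'e R.P., Caines P.E. {\it Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle.} Commun. Inf. Syst. 6 (2006), 221--252.

\bibitem{LL} Lasry J.-M., Lions P.-L. {\it Mean field games.} Jpn. J. Math. 2 (2007), 229--260.

\bibitem{LM} Lions J.-L., Malgrange B. {\it Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques.} Math. Scand. 8 (1960), 277--286.

\bibitem{Mi} Miller K. {\it Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients.} Arch. Rational Mech. Anal. 54 (1974), 105--117.

\bibitem{Pl} Pli\'s A. {\it On non-uniqueness in Cauchy problem for an elliptic second order differential equation.} Bull. Acad. Polon. Sci. 11 (1963), 95--100.

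\bibitem{Ke} Thomson W. (Lord Kelvin). {\it Stability of fluid motion: rectilineal motion of viscous fluid between two parallel planes.} Phil. Mag. 24 (1887), 188--196.

\end{thebibliography}
\end{document}
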